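\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HS}{\mathfrak{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Joint Local Limit of the Singular Values and Vectors of Many
Correlated Rectangular Gaussian Matrices and Its Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
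Let $\bH(x)$, with $x$ in an arbitrary set, be jointly Gaussian complex $m\times n$ matrices, $m\le n$, each with i.i.d.\ standard entries. Only entries in the same position are correlated, with a coefficient that does not depend on the position. Assume that $m/n$ has a positive limit and that the correlations have a limit on the critical scale, where singular values move by about one spacing. We prove that the singular values and singular vector overlaps of any finite number of these matrices converge jointly at the hard edge ($n-m$ fixed), in the bulk, and at the upper soft edge. No Markov or chain structure is required. The limit is described by a self-adjoint operator: a diagonal of Bessel, sine, or Airy points plus an infinite Gaussian matrix, with a divergent constant subtracted at the soft edge. For stationary processes whose correlation follows a power law at the origin, whole paths converge and the limit is mixing in time. For band-limited Rayleigh multiple-input multiple-output (MIMO) channels, including Clarke's model, the limit is analytic in time and does not depend on the Doppler spectrum. At almost every level, the fade durations of an extreme eigen-channel then have a universal limiting distribution.
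\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{JOINT LOCAL LIMIT OF CORRELATED MATRICES}{JOINT LOCAL LIMIT OF CORRELATED MATRICES}

\section{Introduction}
The eigen-channels of a time-varying MIMO link are the squared singular values of a Gaussian matrix process. Wang and Abdi \cite{WA} found their exact joint density at two instants, with second-order statistics in view. Other basic quantities, such as the distribution of the duration of a fade \cite{Rice}, involve all instants at once. For a Markov channel the matrices are coupled in a chain, and the multi-time law and its local limits are determinantal \cite{EM,KO,TW}; see \cite{AL,HXX} for recent work on Markov limits. Physical channels, such as Clarke's \cite{Clarke}, are smooth in time, and three samples of them do not in general form a chain.

The same difficulty appears in physics. The eigenvalues of a Hermitian pencil $\bA+x\bB$ move as the Pechukas--Yukawa gas \cite{Pechukas,Yukawa}, and Simons and Altshuler \cite{SA} predicted that their local motion is universal. Bao and Cipolloni \cite{BC} found the decorrelation scale of the largest eigenvalue in such a family. The moment method of Sodin \cite{Sodin} reaches beyond chains, but only for eigenvalues at the soft edge. Matrices with fractional Brownian entries are studied in \cite{NP}, and the scale on which a top eigenvector decorrelates under noise is found in \cite{BLZ}. The known operator limits \cite{RRV,VV} describe a single matrix. We know of no local limit theorem for a general correlation structure in the bulk or at the hard edge, and of none that includes the singular vectors.

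We prove such a theorem for complex Gaussian matrices with i.i.d.\ entries, in all three regimes, under the scaling assumption (\ref{eq:C}) below (Theorem \ref{th:main}). For stationary processes with a power law correlation at the origin, it gives fractional versions of the Bessel, sine, and Airy processes, which we show to be mixing (Theorem \ref{th:stat}). The smooth member of this family is the infinite-particle limit of the level motion above, and it governs every band-limited channel (Theorem \ref{th:band} and Corollary \ref{co:fade}).

Two ideas are borrowed. Under matrix Brownian motion, the resolvent is a martingale along random characteristics, as used by von Soosten and Warzel \cite{vSW}. The trace of the resolvent has a limit on the scale of the spacing, as studied by Aizenman and Warzel \cite{AW}. Our contribution to the method is to regard the martingale identity as a closed equation, $d\bX=-\bX\,d\bN\,\bX$, for a Hilbert--Schmidt operator. Its coefficients are locally Lipschitz, with constants free of the dimension. A limit for one matrix therefore propagates to all the others.

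Section \ref{sec:problem} sets up the model and the limit. Section \ref{sec:sde} studies the resolvent equation, and section \ref{sec:limit} proves the joint limit. Stationary processes are treated in section \ref{sec:stat} and MIMO channels in section \ref{sec:mimo}. Section \ref{sec:concl} concludes.

{\it Notation}: We write $\jmath=\sqrt{-1}$, and use $\cdot^\star$ and $\cdot^\dag$ for the conjugate and the adjoint. The Hilbert--Schmidt norm is $\|\cdot\|$, and $\HS$ is the space of Hilbert--Schmidt operators. For a rectangular matrix, $\widetilde\bA=\left[\begin{smallmatrix}\mathbf 0&\bA\\ \bA^\dag&\mathbf 0\end{smallmatrix}\right]$. The resolvent of an operator acting on a subspace is extended by zero to the orthogonal complement, and $\bR[\bL]=(\bL-\jmath)^{-1}$. Complex Gaussian families are centered and jointly circular. The letter $c$ denotes varying constants.

\section{Problem Description}\label{sec:problem}
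Let $\mathcal X$ be a set with a marked point $o$. For each $n$, let $\bH(x)=(h_{ij}(x))$, $x\in\mathcal X$, be complex Gaussian $m\times n$ matrices with
\[
\E[h_{ij}(x)h_{pq}^\star(y)]=\rho_n(x,y)\,\delta_{ip}\delta_{jq},\qquad \rho_n(x,x)=1 .
\]
Put $\nu=n-m\ge0$ and $q(z)=(z-\nu/z)^2-4m$, and assume $m/n\to\phi\in(0,1]$. We look at the singular values near a point $E$, on a scale $\sigma\to0$, in one of three regimes.
\begin{itemize}
\item {\it Hard edge}: $\nu$ is fixed, $E=0$, and $\sigma=1/(2\sqrt m)$.
\item {\it Bulk}: $E/\sqrt n$ tends to a point of $(1-\sqrt\phi,1+\sqrt\phi)$, and $\sigma=|q(E)|^{-1/2}$.
\item {\it Soft edge}: $E=\sqrt n+\sqrt m$, and $\sigma=q'(E)^{-1/3}=\frac12(m^{-1/2}+n^{-1/2})^{1/3}$.
\end{itemize}
Let $\lambda_j^{(n)}(x)$ be the numbers $(s-E)/\sigma$, where $s$ runs over the singular values of $\bH(x)$. At an edge the labels lie in $J=\mathbb N$ and are counted from that edge. In the bulk they lie in $J=\mathbb Z$ and increase with $s$, with $\lambda^{(n)}_0<0\le\lambda^{(n)}_1$. The following facts about one matrix are classical.

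\begin{proposition}[{\rm see \cite{Forrester,Johansson}}]\label{pr:one}
For fixed $x$, the $\lambda_j^{(n)}(x)$ form a determinantal process with a Hermitian kernel. They converge in distribution to such a process $(d_j)_{j\in J}$, and the correlation functions converge locally uniformly. At the hard edge, $(d_j^2)$ is the Bessel process of order $\nu$, and $\Pb(d_1<\epsilon)=O(\epsilon^2)$. In the bulk, $(d_j)$ is the sine process of intensity $1/\pi$. At the soft edge it is the Airy process, whose intensity at $u$ is $\pi^{-1}\sqrt{\max(-u,0)}+O((1+|u|)^{-1})$. The limiting two-point functions are $O((u-v)^2)$ on compact sets. All these processes, finite or infinite, satisfy
\begin{equation}\label{eq:var}
\textstyle\Var\sum_jf(d_j)\le\E\sum_j|f(d_j)|^2 .
\end{equation}
\end{proposition}

Our only assumption on the correlations is that, for all $x,y\in\mathcal X$, there is a finite limit
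\begin{equation}\label{eq:C}
C_n(x,y):=\frac1{\sigma^2}\left[\frac{\rho_n(x,y)}{\rho_n(x,o)\rho_n(o,y)}-1\right]\longrightarrow C(x,y).
\end{equation}
Set $\tau_n(x)=C_n(x,x)$ and $\tau(x)=C(x,x)$. Take a singular value decomposition $\bH(o)=\sigma\mathbf U\bA\mathbf V^\dag$. Gaussian regression and unitary invariance give
\[
\bH(x)=\sigma\rho_n(x,o)\,\mathbf U\,[\bA+\bB_n(x)]\,\mathbf V^\dag ,
\]
where $\bB_n$ is independent of $\bH(o)$ and its entries are i.i.d.\ Gaussian processes with covariance $C_n$. With $\chi=E/\sigma$, define
\begin{equation}\label{eq:Ln}
\bL_n(x)=r_n(x)\,[\widetilde\bA+\widetilde\bB_n(x)]-\chi,\qquad r_n(x)=|\rho_n(x,o)|=(1+\sigma^2\tau_n(x))^{-1/2}.
\end{equation}
Its eigenvalues are the $\lambda_j^{(n)}(x)$, their mirror images in $-\chi$, and $-\chi$ itself, repeated $\nu$ times. The order of $\chi$ is $n$ in the bulk and $n^{2/3}$ at the soft edge.

We place all these matrices in one space. Give the label $j$ to the row and the column of $\bA$ that carry $\lambda_j^{(n)}(o)$. Let $J'$ consist of $J$ and extra labels for the zero columns: $\nu$ of them at the hard edge, and countably many otherwise. Put $\cK=\ell^2(J)\oplus\ell^2(J')$, with projections $\bP_1,\bP_2$ on the summands. Let $\cK_+$ be the closed span of the vectors $(e_j,e_j)/\sqrt2$, $j\in J$. Hermitian matrices indexed by $J$ act on $\cK_+$ through this basis.

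To describe the limit, let $\bB(x)$ be a $J\times J'$ array of i.i.d.\ complex Gaussian processes with covariance $C$, independent of $(d_j)$. Let $\bW=(\bB+\bB^\dag)/2$, formed from the $J\times J$ block, and let $\bD$ be diagonal with entries $d_j$. A subscript $K$ means that the labels $j\in J$ with $|d_j|>K$ are deleted. Define
\begin{equation}\label{eq:LK}
\bL^K(x)=\begin{cases}
\widetilde{[\bD_K\ \mathbf 0]}+\widetilde\bB_K(x)&\text{at the hard edge},\\
\bD_K+\bW_K(x)&\text{in the bulk},\\
\bD_K+\bW_K(x)-\tau(x)\sqrt K/\pi+\tau(x)^2/16&\text{at the soft edge}.
\end{cases}
\end{equation}
We will show that $\bL_n$ and $\bL^K$ have the same limit. The existence of either limit needs proof, since the columns of $\bB(x)$ are not square summable when $\tau(x)>0$.

\section{An Equation for the Resolvent}\label{sec:sde}

\begin{lemma}[{\rm Change of spectral parameter}]\label{le:param}
Let $\bL_k$ be Hermitian operators on finite-dimensional subspaces of $\cK$. Suppose that $\omega_k\to\omega\in\mathbb C$ and $(\bL_k-\omega_k)^{-1}\to\bX$ in $\HS$. Then, for nonreal $\zeta$,
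\[
(\bL_k-\zeta)^{-1}\to\bX\,[\bI-(\zeta-\omega)\bX]^{-1}\quad\text{in }\HS .
\]
For $\zeta=\jmath$ we call this limit $\Psi(\bX,\omega)$. It equals $\bR[\bL]$ for a self-adjoint operator $\bL$ with discrete spectrum on a closed subspace of $\cK$. Eigenvalues and spectral projections converge on every bounded interval whose endpoints are not eigenvalues of $\bL$.
\end{lemma}
\begin{proof}
The operator $\bI-(\zeta-\omega_k)(\bL_k-\omega_k)^{-1}$ has the inverse $\bI+(\zeta-\omega_k)(\bL_k-\zeta)^{-1}$, which is uniformly bounded. Hence its limit is invertible and the inverses converge in operator norm. The limit $\bR$ at $\zeta=\jmath$ is compact, and $\bR-\bR^\dag=2\jmath\bR^\dag\bR=2\jmath\bR\bR^\dag$. So it is normal, with nonzero eigenvalues of the form $1/(\lambda-\jmath)$, $\lambda\in\mathbb R$. The last claim follows from norm convergence.
\end{proof}

Introduce an auxiliary time $\theta\in[0,1]$ and the noise
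\[
\bN_\theta=\begin{bmatrix}\mathbf 0&\bB_\theta\\ (\bB'_\theta)^\dag&\mathbf 0\end{bmatrix}.
\]
Here the entry pairs $(b_{ij},b'_{ij})$, $(i,j)\in J\times J'$, are i.i.d.\ pairs of possibly correlated complex Brownian motions. Let $\tau=\E[b_{ij}(b'_{ij})^\star]$ at $\theta=1$. Until section \ref{sec:mimo} we take $\bB'=\bB$. With $\widehat\bX=\bX/\max(1,\|\bX\|)$, consider
\begin{equation}\label{eq:sde}
d\bX_\theta=-\widehat\bX_\theta\,d\bN_\theta\,\widehat\bX_\theta,\qquad
\xi_i=-\int_0^1(1-\theta)\tr\big(\widehat\bX_\theta\bP_i\widehat\bX_\theta\,d\bN_\theta\big),\quad i=1,2 .
\end{equation}
Write $\Theta=((\bX_\theta),\xi_1,\xi_2)$, $|\Theta|=\sup_\theta\|\bX_\theta\|+|\xi_1|+|\xi_2|$, and $\xi=\xi_1+\xi_2$.

\begin{lemma}[{\rm Stability}]\label{le:stab}
For each $\bX_0\in\HS$, equation (\ref{eq:sde}) has a unique solution. If $\bX_0=\bP\bX_0\bP$ for an orthogonal projection $\bP$, then $\bX_\theta=\bP\bX_\theta\bP$. Let $\Theta,\bar\Theta$ start from $\bX_0,\bar\bX_0$ and be driven by noises that are jointly Brownian and i.i.d.\ over positions. Suppose that at $\theta=1$ their entries have variance at most $v$, and the entries of their difference have variance at most $\Delta^2$. Then, for $p\ge2$,
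\begin{equation}\label{eq:stab}
(\E|\Theta-\bar\Theta|^p)^{1/p}\le c_{p,v}\,(\|\bX_0-\bar\bX_0\|+\Delta).
\end{equation}
In particular, $\Pb(|\Theta|\ge1)\le c_v\|\bX_0\|^2$.
\end{lemma}
\begin{proof}
Summing over the coordinate vectors $f,g$ of $\cK$, we have
\[
\sum_{f,g}\|\bY fg^\dag\bZ\|^2=\|\bY\|^2\|\bZ\|^2,\qquad \sum_{f,g}|\tr(\bY fg^\dag)|^2=\|\bY\|^2 .
\]
The map $\bX\mapsto\widehat\bX$ is $1$-Lipschitz and bounded by one. So the coefficients in (\ref{eq:sde}), viewed as Hilbert--Schmidt maps on the space of the noise, are bounded Lipschitz functions of $\bX$ with absolute constants. Picard iteration gives existence and uniqueness \cite[Chap.~7]{DZ}, and it preserves the relation $\bX=\bP\bX\bP$.

Split the difference of the two equations into a change of coefficient and a change of noise. The Burkholder inequality gives
\[
\E\sup_{\theta'\le\theta}\|\bX_{\theta'}-\bar\bX_{\theta'}\|^p\le c\|\bX_0-\bar\bX_0\|^p+c\Delta^p+c\int_0^\theta\E\|\bX_{\theta'}-\bar\bX_{\theta'}\|^p\,d\theta' .
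\]
The same right side, with $\theta=1$, bounds $\E|\xi_i-\bar\xi_i|^p$. Gronwall's lemma yields (\ref{eq:stab}). For the last claim take $\bar\bX_0=\mathbf 0$ and the same noise, so that $\bar\Theta=0$.
\end{proof}

\begin{lemma}[{\rm Finite matrices}]\label{le:finite}
Let $z$ be nonreal. The following identities hold almost surely on $\{|\Theta|<1\}$, with the noise restricted to the rows and columns of the initial matrix.

{\rm(i)} If $\bA$ is a finite rectangular matrix and $\bX_0=(\widetilde\bA-z)^{-1}$, then
\begin{gather*}
\bX_1=(\widetilde\bA+\bN_1-a\bP_1-b\bP_2)^{-1},\\
a=z-\tau(\tr\bP_2\bX_0+\xi_2),\qquad b=z-\tau(\tr\bP_1\bX_0+\xi_1).
\end{gather*}

{\rm(ii)} If $\bB'=\bB$, $\bD$ is a finite Hermitian matrix on $\cK_+$, and $\bX_0=(\bD-z)^{-1}$, then
\[
\bX_1=\big[\bD+\tfrac12(\bB_1+\bB_1^\dag)-z+\tfrac\tau2(\tr\bX_0+\xi)\big]^{-1}.
\]
\end{lemma}
\begin{proof}
We work in the finite-dimensional subspace and stop when $\|\bX_\theta\|$ reaches one. By circularity,
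\[
d\bN\,\bX\,d\bN=\tau\,[(\tr\bP_2\bX)\bP_1+(\tr\bP_1\bX)\bP_2]\,d\theta .
\]
Let $\bZ_\theta=a_\theta\bP_1+b_\theta\bP_2$, with $\bZ_0=z\bI$ and $d\bZ=-d\bN\,\bX\,d\bN$. Put $\bY=\bX(\widetilde\bA+\bN-\bZ)-\bI$. It\^o's formula gives
\[
d\bY=-\bX\,d\bN\,(\bY+\bI)+\bX\,d\bN-\bX\,d\bZ-\bX\,d\bN\,\bX\,d\bN=-\bX\,d\bN\,\bY .
\]
Since $\bY_0=\mathbf 0$, we get $\bY\equiv\mathbf 0$. Also $\int_0^1\tr\bP_i\bX_\theta\,d\theta=\tr\bP_i\bX_0+\xi_i$, which proves (i). On $\cK_+$ the noise compresses to $\bW_\theta=(\bB_\theta+\bB_\theta^\dag)/2$, and $d\bW\,\bX\,d\bW=\frac\tau2(\tr\bX)\bI\,d\theta$. The same computation proves (ii).
\end{proof}

The next theorem makes no assumption about where the initial matrices come from.

\begin{theorem}\label{th:transfer}
Let $\bD_k$ be deterministic Hermitian matrices indexed by finite subsets of $J$, and let $\kappa_k,\gamma$ be real. Suppose that $\bR[\bD_k]$ converges in $\HS$ and that $\tr\bR[\bD_k]+\kappa_k$ converges. Let $\bW_k$ be the corresponding blocks of $(\bB+\bB^\dag)/2$, where $\bB$ has i.i.d.\ complex Gaussian entries of variance $\tau$. Then $\bR[\bD_k+\bW_k-\tau\kappa_k/2+\gamma]$ converges in $\HS$ in probability.
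\end{theorem}
\begin{proof}
Fix $\eta\ge1$. By Lemma \ref{le:param}, $(\bD_k-\jmath\eta)^{-1}$ has a limit $\bX_0$, and $\|\bX_0\|\to0$ as $\eta\to\infty$ by dominated convergence. By the resolvent identity, $\tr(\bD_k-\jmath\eta)^{-1}+\kappa_k$ has a limit $M(\jmath\eta)$. Realize $\bB$ as the endpoint of a Brownian array, and let $\Theta$ start from $\bX_0$. Lemmas \ref{le:stab}, \ref{le:finite}(ii), and \ref{le:param} show that, on $\{|\Theta|<1\}$, the sequence converges in probability to
\begin{equation}\label{eq:limit}
\Psi\big(\bX_1,\ \jmath\eta-\tfrac\tau2(M(\jmath\eta)+\xi)+\gamma\big).
\end{equation}
The probability of this event tends to one as $\eta\to\infty$.
\end{proof}

\section{Joint Limit of the Singular Values and Vectors}\label{sec:limit}
We first check that the initial data converge. Let $\bL(o)$ be $\widetilde{[\bD\ \mathbf 0]}$ at the hard edge and $\bD$ otherwise. Let $\kappa_K=2\sqrt K/\pi$ at the soft edge and $\kappa_K=0$ otherwise. Put
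\[
\mathbf G_n(\zeta)=(\bL_n(o)-\zeta)^{-1},\qquad M_n(\zeta)=\tr\mathbf G_n(\zeta)+\sigma^2(\chi+\zeta).
\]

\begin{lemma}\label{le:init}
For $\zeta\in\jmath\mathbb N$, the limit $M(\zeta)=\lim_K[\tr(\bL^K(o)-\zeta)^{-1}+\kappa_K]$ exists in probability. Jointly for these $\zeta$,
\[
(\mathbf G_n(\zeta),M_n(\zeta))\to((\bL(o)-\zeta)^{-1},M(\zeta))\quad\text{in distribution in }\HS\times\mathbb C .
\]
\end{lemma}
\begin{proof}
Let $T_i=\tr\bP_i(\widetilde\bH(o)-z)^{-1}$, so that $T_2=T_1-\nu/z$. Take the trace of the upper left block of $(\widetilde\bH-z)(\widetilde\bH-z)^{-1}=\bI$. Gaussian integration by parts gives $\E[T_1T_2+zT_1+m]=0$, that is, $\E(T_1+T_2+z)^2=q(z)$. Therefore
\begin{equation}\label{eq:loop}
\E M_n(\zeta)^2=\sigma^2q(E+\sigma\zeta)\longrightarrow\ \nu^2/\zeta^2-1,\quad -1,\quad\text{or}\quad\zeta
\end{equation}
in the three regimes, respectively. Each singular value contributes two eigenvalues of $\bL_n(o)$. So (\ref{eq:var}) gives
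\[
\Var M_n(\jmath\eta)\le2\,\E\|\mathbf G_n(\jmath\eta)\|^2\le(2/\eta)\,\E\,\Im M_n(\jmath\eta).
\]
Hence $|\E M_n|^2\le|\E M_n^2|+(2/\eta)|\E M_n|$ at $\zeta=\jmath\eta$. For $\eta\ge1$ this implies
\begin{equation}\label{eq:apriori}
\limsup_n|\E M_n(\jmath\eta)|\le c\sqrt\eta,\qquad \limsup_n\E\|\mathbf G_n(\jmath\eta)\|^2\le c/\sqrt\eta .
\end{equation}
Taking $\eta=K$, we see that the eigenvalues $\mu$ of $\bL_n(o)$ satisfy
\begin{equation}\label{eq:tail}
\limsup_n\E\sum_{|\mu|>K}\mu^{-2}\le c/\sqrt K .
\end{equation}
With Proposition \ref{pr:one}, this proves the convergence of $\mathbf G_n$. At the hard edge we are done, because there $M_n(\jmath\eta)=\jmath\eta(\|\mathbf G_n(\jmath\eta)\|^2+\sigma^2)$.

Consider the other two regimes. By (\ref{eq:var}) and the intensities in Proposition \ref{pr:one}, $M(\zeta)$ exists in mean square. Its mean at $\jmath\eta$ is $\jmath$ in the bulk. At the soft edge the mean is $\sqrt{\jmath\eta}+o(1)$ as $\eta\to\infty$, since
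\[
\frac{2\sqrt K}\pi-\frac1\pi\int_0^K\frac{\sqrt u\,du}{u+\zeta}\to\sqrt\zeta .
\]
By (\ref{eq:var}) and (\ref{eq:tail}), the eigenvalues outside $[-K,K]$ contribute a uniformly small variance to $M_n$. Thus $M_n-\E M_n\to M-\E M$ in distribution, jointly with $\mathbf G_n$. Next, $\E M_n(\zeta)-\Re\,\E M_n(\jmath)$ is, up to $O(\sigma^2)$, the mean of a sum of terms $O(\mu^{-2})$. By (\ref{eq:tail}) it converges to $\E M(\zeta)-\Re\,\E M(\jmath)$.

By (\ref{eq:apriori}), every subsequence therefore has a further subsequence along which $\E M_n(\zeta)\to\E M(\zeta)+c_0$, for a real $c_0$ independent of $\zeta$. Now (\ref{eq:loop}) and the variance bound show that $(\E M(\jmath\eta)+c_0)^2$ is within $c/\sqrt\eta$ of $-1$ in the bulk, and of $\jmath\eta$ at the soft edge. Letting $\eta\to\infty$ forces $c_0=0$.
\end{proof}

\begin{theorem}\label{th:main}
Assume (\ref{eq:C}). In each of the three regimes the following statements hold.

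{\rm(i)} For each $x$, $\bR[\bL^K(x)]\to\bR[\bL(x)]$ in $\HS$ in probability as $K\to\infty$. Here $\bL(x)$ is a self-adjoint operator with discrete spectrum, densely defined in $\cK$ at the hard edge and in $\cK_+$ otherwise.

{\rm(ii)} Jointly for any finite set of points $x$, $\bR[\bL_n(x)]\to\bR[\bL(x)]$ in distribution in $\HS$.

{\rm(iii)} Let $\lambda_j(x)$ be the eigenvalues of $\bL(x)$, labelled as in section \ref{sec:problem}, keeping only the positive ones at the hard edge. Let $\psi_j(x)$ be unit eigenvectors, and let $u_j(x),v_j(x)$ be the left and right singular vectors of $\bH(x)$. Then, jointly in finite-dimensional distributions,
\begin{gather*}
\lambda^{(n)}_j(x)\to\lambda_j(x),\\
|u_i(x)^\dag u_j(y)|\to2|\psi_i(x)^\dag\bP_1\psi_j(y)|,\qquad
|v_i(x)^\dag v_j(y)|\to2|\psi_i(x)^\dag\bP_2\psi_j(y)| .
\end{gather*}
In the bulk and at the soft edge, both overlap limits equal $|\psi_i(x)^\dag\psi_j(y)|$.
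\end{theorem}
\begin{proof}
By Skorokhod's theorem we may assume that the convergence in Lemma \ref{le:init} is almost sure. We condition on these initial data. On the given finite set of points, write $\bB_n=C_n^{1/2}\beta$ and $\bB=C^{1/2}\beta$, where $\beta$ is a fixed vector of independent standard Brownian arrays, evaluated at $\theta=1$. It suffices to prove convergence in probability for one $x$, which we drop from the notation.

Fix $\eta\in\mathbb N$ and put $z=\chi+\jmath\eta$. Let $\Theta_n$ start from $\mathbf G_n(\jmath\eta)=(\widetilde\bA-z)^{-1}$ and be driven by $\bB_n$. Let $\Theta$ start from $\bX_0=(\bL(o)-\jmath\eta)^{-1}$ and be driven by $\bB$. By Lemma \ref{le:stab}, $\Theta_n\to\Theta$ in probability, and $\Pb(|\Theta|<1)\to1$ as $\eta\to\infty$. We work on this event.

Apply Lemma \ref{le:finite}(i) to $\Theta_n$, marking its components by a superscript $n$. Since $\tr(\bP_1-\bP_2)\mathbf G_n(\jmath\eta)=\nu/z$, we have
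\begin{equation}\label{eq:ab}
\begin{split}
\tfrac12(a+b)&=(1+\tfrac12\tau_n\sigma^2)z-\tfrac12\tau_n(M_n(\jmath\eta)+\xi^n),\\
\tfrac12(a-b)&=\tfrac12\tau_n(\nu/z+\xi^n_1-\xi^n_2).
\end{split}
\end{equation}
For large $\eta$ and $n$, the ratios $a/z$ and $b/z$ lie within $1/2$ of $1$. In the bulk and at the soft edge they tend to $1$. At the hard edge, $|a-z|$ and $|b-z|$ are at most $|\tau_n|(\eta\|\mathbf G_n(\jmath\eta)\|^2+1)$. Using principal roots, set
\[
w=z\sqrt{a/z}\sqrt{b/z},\qquad \boldsymbol\Gamma=(a/b)^{1/4}\bP_1+(b/a)^{1/4}\bP_2 .
\]
Multiplication by $\boldsymbol\Gamma$ on both sides fixes every block off-diagonal matrix and turns $w\bI$ into $a\bP_1+b\bP_2$. Hence
\begin{equation}\label{eq:key}
(\bL_n-\omega_n)^{-1}=r_n^{-1}\,\boldsymbol\Gamma\bX^n_1\boldsymbol\Gamma,\qquad \omega_n=r_nw-\chi .
\end{equation}

At the hard edge, $\chi=0$, $r_n\to1$, and $a,b$ converge. So $\omega_n$ and the right side of (\ref{eq:key}) converge, and Lemma \ref{le:param} gives the convergence of $\bR[\bL_n]$. The same formulas, with $r_n=1$ and $\sigma=0$, apply to $\bL^K$. Their ingredients have the same limits, so the two limits agree.

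In the other regimes, $\boldsymbol\Gamma\to\bI$ and $\nu^2/\chi^3=O(1)$. From (\ref{eq:ab}),
\[
w=\frac{a+b}2-\frac{\tau_n^2\nu^2}{8\chi^3}+o(1),\qquad
r_n\Big(1+\frac{\tau_n\sigma^2}2\Big)=1+\frac{\tau_n^2\sigma^4}8+O(\sigma^6).
\]
Since $\sigma^6\chi\to0$, we obtain
\[
\omega_n=\jmath\eta-\frac{\tau_n}2(M_n(\jmath\eta)+\xi^n)+\frac{\tau_n^2}8\Big(\sigma^4\chi-\frac{\nu^2}{\chi^3}\Big)+o(1).
\]
The last bracket equals $\sigma^3q'(E)/2$. This is $1/2$ at the soft edge and tends to $0$ in the bulk. By Lemma \ref{le:param}, $\bR[\bL_n]$ converges to (\ref{eq:limit}), with $\gamma=\tau^2/16$ or $\gamma=0$, respectively. This is also the limit of $\bR[\bL^K]$. To see it, apply Theorem \ref{th:transfer} along subsequences of $K$ on which the limit defining $M$ holds almost surely.

It remains to prove that $\bL(x)$ is densely defined, and (iii). Let $\boldsymbol\Pi_I(x)$ be the spectral projection of $\bL(x)$ on a bounded interval $I$ with nonzero endpoints. After $\bH(x)$ is multiplied by a phase, the pair $(\bH(o),\bH(x))$ is exchangeable. By (ii), the two variables
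\[
\tr\boldsymbol\Pi_I(o)[\bI-\boldsymbol\Pi_{I'}(x)]\quad\text{and}\quad\tr\boldsymbol\Pi_I(x)[\bI-\boldsymbol\Pi_{I'}(o)]
\]
therefore have the same law. The second tends to $0$ as $I'\uparrow\mathbb R$, because every $\bL^K(x)$ acts within the closed span of the eigenvectors of $\bL(o)$. So the first tends to $0$ as well. Thus the eigenvectors of $\bL(x)$ have the same closed span as those of $\bL(o)$.

Finally, Lemma \ref{le:param} and Proposition \ref{pr:one} show that the $\lambda_j(x)$ have the law of the $d_j$. They are almost surely simple and nonzero. No label escapes at the soft edge, because $\lambda_1^{(n)}(x)$ is tight. So the labelled eigenvalues and their rank-one projections converge. The eigenvectors of $\bL_n(x)$ are $(\mathbf U^\dag u_j(x),\mathbf V^\dag v_j(x))/\sqrt2$, up to a phase on each half, and (iii) follows.
\end{proof}

Several cases of Theorem \ref{th:main} deserve mention.
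\begin{itemize}
\item With two points, it describes the local limit of the density in \cite{WA} and adds the joint law of the singular vector overlaps.
\item If $C$ is the covariance of Brownian motion, it realizes the known Markov limits \cite{TW} as spectra of operators on one fixed space.
\item If $C(x,y)=xy$, the bulk limit is $\bD+x\bW$ for a single infinite Gaussian Hermitian matrix $\bW$. This is a rigorous version of the parametric level motion of \cite{Pechukas,Yukawa,SA}.
\item In the bulk and at the soft edge, only $\Re C$ enters the limit. Moving $o$ to $o'$ does not change the singular values, and it replaces $\bB(x)$ by $\bB(x)-\bB(o')$. So the joint law of the limiting spectra depends only on the mutual distances $(\E|b_{ij}(x)-b_{ij}(y)|^2)^{1/2}$.
\end{itemize}

\section{Stationary Matrix Processes}\label{sec:stat}
Let the entries now be i.i.d.\ continuous stationary processes on $\mathbb R$, with $\rho(t)=\E[h(t'+t)h^\star(t')]$. Assume that, for some $\alpha\in(0,1]$, $t_0>0$, and real $\vartheta$,
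\begin{equation}\label{eq:power}
\rho(t)=1-\tfrac12\varphi(t/t_0)+o(|t|^{2\alpha})\quad(t\to0),\qquad \varphi(x)=(1+\jmath\vartheta\sgn x)|x|^{2\alpha}.
\end{equation}
We use the time $x$ defined by $t=t_0\sigma^{1/\alpha}x$, and take $o=0$. Then (\ref{eq:C}) holds with
\[
C(x,y)=\tfrac12[\varphi(x)+\varphi(-y)-\varphi(x-y)],\qquad \tau(x)=|x|^{2\alpha}.
\]
The entries of $\bB$ are complex fractional Brownian motions. To prove mixing we need two known facts and an estimate on the spreading of the eigenvectors.

\begin{proposition}[{\rm\cite{Ghosh,Bufetov,Lyons}}]\label{pr:rigid}
For the sine, Airy, and Bessel processes, the number of points in a bounded interval is almost surely determined by the points outside it. The intersection over $K$ of the $\sigma$-fields generated by the points outside $[-K,K]$ is trivial.
\end{proposition}

\begin{lemma}\label{le:spread}
For each coordinate vector $f$ of $\cK$, the variables $\tau(x)\|\bR[\bL(x)]f\|^2$, $x\in\mathbb R$, form a tight family.
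\end{lemma}
\begin{proof}
Let $x\ne0$, and suppose that $f$ is one of the coordinates of $\bL_n(x)$; otherwise $\bR[\bL_n(x)]f=0$. Let $\bL^f$ be the minor of $\bL_n(x)$ without this coordinate. Let $g$ be the deleted column, without its diagonal entry. The Schur complement formula gives
\[
\|\bR[\bL_n(x)]f\|^2=\Im\,f^\dag\bR[\bL_n(x)]f\le\|\bR[\bL^f]g\|^{-2}.
\]
Among the eigenvalues of $\bL^f$ that exceed $-\chi$, take one nearest to zero, with unit eigenvector $\psi$. It belongs to a positive singular value, so $\psi$ has half its mass in each summand of $\cK$. If two of the $\lambda_j^{(n)}(x)$ lie in $[-K,K]$, then so does this eigenvalue, by interlacing. In that case $\|\bR[\bL^f]g\|^2\ge|\psi^\dag g|^2/(1+K^2)$. The probability of this case does not depend on $x$, and it is close to one for large $K$ and $n$.

Given $\bA$ and $\bL^f$, the number $\psi^\dag g$ is a constant plus a complex Gaussian variable of variance $r_n^2\tau_n/2$. Hence $\Pb(|\psi^\dag g|^2\le\epsilon\tau)\le3\epsilon$ for large $n$. Now let $n\to\infty$.
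\end{proof}

\begin{theorem}\label{th:stat}
Assume (\ref{eq:power}). In each regime, $\bR[\bL_n(\cdot)]\to\bR[\bL(\cdot)]$ in distribution in $C(\mathbb R;\HS)$, with the topology of locally uniform convergence. At either edge, the paths $\lambda_k^{(n)}(\cdot)$ converge to $\lambda_k(\cdot)$ jointly with it. The spectrum of $\bL(x)$ is a stationary and mixing process.
\end{theorem}
\begin{proof}
{\it Convergence of paths.} An entry of $\bB_n(x)$ is distributed as $[h(t)/\rho(t)-h(0)]/\sigma$. We have $|\rho(t)-\rho(t')|^2\le\E|h(t)-h(t')|^2\le c|t-t'|^{2\alpha}$. So, on a compact interval and for large $n$, the entries of $\bB_n(x)-\bB_n(y)$ have variance at most $c|x-y|^{2\alpha}$.

Realize the process $\bB_n(\cdot)$ as the endpoint of a Brownian motion in $\theta$, and define $\Theta_n(x)$ as before. By (\ref{eq:stab}) and Kolmogorov's criterion, its modulus of continuity in $x$ is controlled uniformly in $n$ and $\eta$. Hence $\Theta_n(\cdot)\to\Theta(\cdot)$ in distribution, uniformly on the interval. Also $\Pb(\sup_x|\Theta(x)|<1)\to1$ as $\eta\to\infty$. On this event the passage to the limit in (\ref{eq:key}) and in Lemma \ref{le:param} is uniform in $x$, since $\tau_n\to\tau$ uniformly. This proves the first claim.

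For the labelled paths, write the matrices at times $x$ and $y$, up to phases, as $\bH_+\pm\bH_-$. Here $\bH_+$ and $\bH_-$ are independent, and the entries of $\bH_-$ have variance at most $c\sigma^2|x-y|^{2\alpha}$. The difference of the $k$th singular values is an odd, $2$-Lipschitz function of $\bH_-$. Gaussian concentration gives $\E|\lambda_k^{(n)}(x)-\lambda_k^{(n)}(y)|^p\le c_p|x-y|^{\alpha p}$, and tightness follows. Stationarity is inherited from the finite matrices.

{\it Mixing.} Measure the distance between two spectra by the best $\ell^2$ matching of the numbers $1/(\lambda-\jmath)$, padded with zeros. By the Hoffman--Wielandt inequality \cite{BE}, it is at most the Hilbert--Schmidt distance between the resolvents. Let $F$ and $G$ be bounded Lipschitz functions of the spectra at finitely many times, and let $G_T$ be $G$ shifted in time by $T$. Such functions are dense in $L^2$, so it suffices to prove $\E[FG_T]\to\E F\,\E G$.

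Fix $K$. Call a label inner if $|d_j|\le K$; at the hard edge, the $\nu$ extra labels are also inner. By Proposition \ref{pr:rigid}, the outer points determine the number of inner labels. Shift the labels so that the inner ones start at $1$. This changes neither the spectra nor the independence of $\bB$ and $\bD$. Let $\mathcal T_K$ be generated by the outer points and by the entries of $\bB(\cdot)$ outside the inner block. Let $(\bD',\bB')$ be a conditionally independent copy of $(\bD,\bB)$ given $\mathcal T_K$, and mark its functionals by a prime.

We claim that $\E[F|\mathcal T_K]\to\E F$ in $L^2$ as $K\to\infty$. By Theorem \ref{th:main}(i), $F$ is a function of $(\bD,\bB)$. Approximate it in $L^2$ by a bounded function of $\bD$ and finitely many entries of $\bB$, in the original labelling. With probability tending to one, these entries lie in the inner block, so they are averaged out. What remains is a function of $\bD$. Its conditional mean given the outer points tends to its mean, by Proposition \ref{pr:rigid} and reverse martingale convergence. This proves the claim. Now
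\[
\E[FG_T]-\E\big[\E[F|\mathcal T_K]\,G_T\big]=\E[F(G_T-G_T')].
\]
It therefore remains to show that $G_T-G_T'\to0$ in probability for fixed $K$.

Let $\bP$ be the projection on the inner block. For every cutoff beyond $K$, the two matrices (\ref{eq:LK}) differ by the same matrix $\mathbf Q(x)=\bP\mathbf Q(x)\bP$. Its norm is of order $\sqrt{\tau(x)}$ in probability as $|x|\to\infty$. The resolvent identity passes to the limit. Since the resolvents are normal,
\[
\|\bR[\bL(x)]-\bR[\bL'(x)]\|\le\|\bR[\bL(x)]\bP\|\,\|\mathbf Q(x)\|\,\|\bR[\bL'(x)]\bP\| .
\]
By Lemma \ref{le:spread}, the right side is of order at most $\tau(x)^{-1/2}$ in probability. This tends to zero as $|x|\to\infty$.
\end{proof}

\section{Application to Wireless MIMO Channels}\label{sec:mimo}
Consider a Rayleigh fading channel with i.i.d.\ subchannels, where $m$ and $n$ are the smaller and the larger number of antennas. Assume that it is {\it band-limited}: its Doppler spectrum has bounded support and is not a single line. A frequency shift does not affect singular values, so we center the spectrum. Let $t_0^{-2}$ be its variance in angular frequency. Then (\ref{eq:power}) holds with $\alpha=1$ and $\vartheta=0$, and $C(x,y)=xy$.

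The limit therefore does not depend on the Doppler spectrum, which only sets the time unit $t_0\sigma$. For Clarke's model, $\rho(t)=J_0(2\pi f_{\!D}t)$ and $t_0=1/(\sqrt2\,\pi f_{\!D})$. The unit is of order $n^{-1/6}/f_{\!D}$ for the strongest eigen-channels. It is of order $n^{-1/2}/f_{\!D}$ in the bulk and at the hard edge.

\begin{theorem}\label{th:band}
For a band-limited channel, $x\mapsto\bR[\bL(x)]$ is almost surely real-analytic, and the convergence in Theorem \ref{th:stat} holds together with all derivatives. Almost surely, at all times, every eigenvalue of $\bL(x)$ is simple, apart from a kernel of dimension exactly $\nu$ at the hard edge. At either edge, the paths $\lambda_k$ are real-analytic and never meet.
\end{theorem}
\begin{proof}
The entry process $h$ and its correlation $\rho$ are entire, and $\rho'(0)=0$. For $x$ in a fixed complex disc, put $b_n(x)=[h(t_0\sigma x)/\rho(t_0\sigma x)-h(0)]/\sigma$. Then $b_n(x)=xt_0h'(0)+O(\sigma)$ in mean square, and $\E|b_n(x)-b_n(y)|^2\le c|x-y|^2$.

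Drive (\ref{eq:sde}) with the Brownian versions of $\bB=\bB_n(x)$ and $\bB'=\bB_n(x^\star)$. The noise is then holomorphic in $x$, and so is $\tau_n(x)=\E[b_n(x)b_n(x^\star)^\star]\to x^2$. As in Theorem \ref{th:stat}, $\Theta_n\to\Theta$ uniformly on the disc, and $\sup_x|\Theta(x)|<1$ with probability close to one for large $\eta$. On this event, the pair $(a_\theta,b_\theta)$ of Lemma \ref{le:finite} solves an ordinary differential equation whose right side is holomorphic in $(x,a,b)$. So $\omega_n$ and the right side of (\ref{eq:key}) are holomorphic in $x$, and they converge uniformly.

By Lemma \ref{le:param}, the inverse defining $\Psi$ exists in the limit for real $x$. It therefore exists in a random complex neighborhood of a smaller real segment. There the extensions of $\bR[\bL_n(x)]$ converge uniformly, and Cauchy's formula gives the convergence of all derivatives.

In particular the eigenvalues of $\bL(x)$ are locally Lipschitz. Take a time grid of mesh $\epsilon$ in a compact interval. A collision in a compact window forces a gap $O(\epsilon)$ at one of the $O(1/\epsilon)$ grid times. By Proposition \ref{pr:one}, each such gap has probability $O(\epsilon^3)$. Likewise, $\lambda_1=O(\epsilon)$ at the hard edge has probability $O(\epsilon^2)$. Restricting to a bounded Lipschitz constant and letting $\epsilon\to0$ excludes both events. Analytic perturbation theory for simple isolated eigenvalues gives the claims about $\lambda_k$.
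\end{proof}

Fix an edge, an index $k$, and a level $u$, with $u>0$ at the hard edge. A {\it fade} is a maximal time interval on which $\lambda_k^{(n)}<u$. Thus the $k$th strongest or weakest eigen-channel stays below $(E+\sigma u)^2$. Let $Z_n(g)$ be the sum of $g(\text{length})$ over the fades that begin in $[0,1]$. The fade duration distribution is $g\mapsto\E Z_n(g)/\E Z_n(1)$. Let $F_k$ and $f_k$ be the distribution function and the density of $d_k$.

\begin{corollary}\label{co:fade}
For a band-limited channel, the times at which $\lambda_k^{(n)}$ crosses $u$ converge in distribution, as a point process, to those of $\lambda_k$. For almost every $u$ with $f_k(u)>0$, the fade duration distribution, in the unit $t_0\sigma$, converges weakly. The limit does not depend on the Doppler spectrum, and its mean is
\begin{equation}\label{eq:afd}
2\sqrt\pi\,F_k(u)/f_k(u).
\end{equation}
It is also the almost sure limit of the empirical distribution of successive fade durations along one path of $\lambda_k$.
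\end{corollary}
\begin{proof}
The process $\lambda_k$ has $C^1$ paths, and $f_k$ is bounded by the intensity. By Bulinskaya's lemma \cite[Chap.~1]{AzW}, there is almost surely no time at which $\lambda_k=u$ and $\lambda_k'=0$. So $C^1$ convergence gives the first claim. In a Skorokhod coupling it also gives $Z_n(g)\to Z(g)$ for continuous $g$ on $[0,\infty]$, where $Z$ is defined from $\lambda_k$. By Fatou's lemma, $\liminf\E Z_n(1)\ge\E Z(1)$.

Let $\dot\bH$ be the derivative of the channel in $t$. It is independent of $\bH$ at the same instant. Hence the velocity $t_0\Re(u_k^\dag\dot\bH v_k)$ of $\lambda_k^{(n)}$ is normal with variance $1/2$ and is independent of the position. The same holds in the limit. Let $f_{n,k}$ be the density of $\lambda_k^{(n)}(0)$. The area formula gives, for almost every $u$ and all $n$ and $k$,
\[
\E Z_n(1)=\frac{f_{n,k}(u)}{2\sqrt\pi},\qquad \E Z(1)=\frac{f_k(u)}{2\sqrt\pi}.
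\]
So $\liminf_nf_{n,k}(u)\ge f_k(u)$ for every $k$. But $\sum_kf_{n,k}(u)\to\sum_kf_k(u)$, because these sums are the intensities. Therefore $f_{n,k}(u)\to f_k(u)$. The variables $Z_n(1)$ are then uniformly integrable, and $\E Z_n(g)\to\E Z(g)$.

By Theorem \ref{th:stat}, $\lambda_k$ is ergodic. So all its fades are finite, and together they fill the fraction $F_k(u)$ of time. This gives (\ref{eq:afd}), and the ergodic theorem gives the last claim.
\end{proof}

For example, the weakest eigen-channel of a square array has $F_1(u)=1-e^{-u^2/4}$, and (\ref{eq:afd}) becomes $4\sqrt\pi\,(e^{u^2/4}-1)/u$. This mean agrees with Rice's crossing formula. The convergence and universality of the whole distribution are what require the multi-time limit.

\section{Conclusion}\label{sec:concl}
We have shown that any finite number of critically correlated complex Gaussian matrices have a joint local limit, for singular vectors as well as singular values, at the hard edge, in the bulk, and at the upper soft edge. The limit is obtained from the explicit matrices (\ref{eq:LK}). For band-limited fading it is analytic and mixing in time, and it gives the limiting fade duration distribution of each extreme eigen-channel at almost every level. We have not found a closed form for that distribution, and real or non-Gaussian entries are not treated here.

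\end{document}
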